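# SLOPE in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorted L-One Penalized Estimation (SLOPE) reduces to a small separable problem once the clusters of its solution are known. Existing solvers find these clusters by repeated passes over the data, and the known bounds on the number of passes grow polynomially with the conditioning or the sample size. We show that in high dimensions the work of polylogarithmically many passes is enough. For any $n\times p$ design and any weight sequence, our randomized algorithm solves SLOPE to high accuracy in $\tilde O(np+n^4)$ arithmetic operations. This is nearly linear in the size of a dense input when $p\ge n^3$. The same bound holds for convex feasibility problems with $n$ variables and a second-order stochastic dominance constraint on $p$ scenarios.

## 1 INTRODUCTION

This paper concerns the computational complexity of SLOPE (Bogdan et al., 2015). Given $X\in\mathbb R^{n\times p}$, $y\in\mathbb R^n$ and weights $\lambda_1\ge\dots\ge\lambda_p\ge0$ with $\lambda_1>0$, the problem is

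$$
\min_{\beta\in\mathbb R^p}P(\beta)=\tfrac12\|y-X\beta\|^2+J(\beta),\qquad J(\beta)=\sum_{j=1}^p\lambda_j|\beta|_{(j)},\tag{1}
$$

where $|\beta|_{(1)}\ge\dots\ge|\beta|_{(p)}$. Coefficients of equal magnitude form a *cluster*.

Larsson et al. (2023) exploit the fact that (1) becomes separable when the clusters and signs are fixed. Their solver, developed further in Larsson et al. (2025), alternates cheap updates of whole clusters with full proximal gradient steps that discover the clusters. They prove convergence without a rate, and they ask whether the full steps can be made cheaper. Behind this lies a basic question: how much does it cost to find the clusters?

The guarantees of first-order methods (Beck and Teboulle, 2009) depend polynomially on the conditioning or the inverse accuracy. Newton-type methods (Luo et al., 2019) and screening rules (Larsson et al., 2020; Elvira and Herzet, 2021) help in practice but come with no bound that removes this dependence. To our knowledge, the best bound without it for $p\gg n$ is $\tilde O(n^2p+n^3)$. It follows by applying a cutting plane method (Lee et al., 2015; Jiang et al., 2020) to the dual, with one pass over $X$ for each of $\tilde O(n)$ cuts.

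Nearly linear time is known for tall dense linear programs (van den Brand et al., 2020, 2021) and for empirical risk minimization with small blocks (Liu et al., 2025). These results do not cover (1). Its dual has exponentially many constraints, and a compact reformulation (Goemans, 2015) adds $\Theta(p\log p)$ variables, so the program is no longer tall.

Our main result removes the factor $n$ from the leading term.

**Theorem 1.1.** *Let $0<\varepsilon<1/2$ and $\chi=\max\{1,\|y\|\max_j\|X_{:j}\|/\lambda_1\}$. There is a randomized algorithm that uses*

$$
(np+n^4)\,\log^{O(1)}(np\chi/\varepsilon)
$$

*arithmetic operations and, with probability at least $1-\varepsilon$, returns $\hat\beta$ with $P(\hat\beta)\le\min P+\varepsilon\|y\|^2$.*

No assumption is made on the correlations, the sparsity of the solution or the shape of $\lambda$. Up to logarithms, the bound improves on cutting planes for $p>n^2$ and matches the cost of reading a dense $X$ for $p\ge n^3$.

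The algorithm walks through the dual feasible set toward the queries of a cutting plane method, as in the in-out scheme of Ben-Ameur and Neto (2007). We show that, with suitable sampling tests, the entries of $X^\top\theta$ move so little along this walk that each needs only $\tilde O(1)$ evaluations on average. Sampling constraints goes back to Clarkson (1995), and we detect large changes with the sketching technique of van den Brand et al. (2020). The new ingredients are a multiscale certificate for the sorted constraints, the bound on movement, and a way to obtain valid cuts from samples.

**Notation.** We write $\operatorname{top}_i(v)$ for the sum of the $i$ largest entries of $v$, $\Lambda_i=\lambda_1+\dots+\lambda_i$, and $a^\pm=\max(\pm a,0)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\tilde O$ hides polylogarithmic factors. We count exact operations on real numbers, including random draws. A *vector operation* is $O(n)$ of these. We use two known algorithms.

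- **(V)** Given a separation oracle for a convex set $\Delta\subset[-1,1]^n$, the method of Vaidya (1996) either queries a point of $\Delta$ or certifies that $\Delta$ contains no ball of radius $\xi$. It makes $O(n\log(n/\xi))$ queries and uses $O(n^4\log(n/\xi))$ further operations.
- **(Q)** A convex quadratic in $d$ variables can be minimized over a cube, to within $\xi$ times its range and with probability $1-\xi$, in $d^3\log^{O(1)}(d/\xi)$ operations (Jiang et al., 2020, Theorem C.1, with independent repetitions).

## 2 AMORTIZED CUTTING PLANES FOR SLOPE

By duality, the optimal residual $\theta^*=y-X\beta^*$ is the projection of $y$ onto

$$
\{\theta:\operatorname{top}_i(|X^\top\theta|)\le\Lambda_i\text{ for all }i\},\tag{2}
$$

and $\langle X^\top\theta^*,\beta^*\rangle=J(\beta^*)$. We treat a more general set. Let $v_1,\dots,v_m$ be affine functions on $\mathbb R^n$, called *scores*, and let $\lambda_1\ge\dots\ge\lambda_m$ be weights. Put

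$$
Q_\eta=\{x:\operatorname{top}_i(v(x))\le\Lambda_i+\eta\text{ for all }i\},\qquad Q=Q_0 .
$$

The set (2) is obtained from the $2p$ scores $\pm X_{:j}^\top\theta$ by appending $p$ zero weights.

**Theorem 2.1.** *Suppose that the weights lie in $[0,1)$, that the scores map the unit ball into $[0,1)$, and that a point $z_0\in Q$ in the unit ball is known. Let $K$ be a convex subset of the unit ball with a separation oracle, and let $0<\eta<1/2$. There is an algorithm that uses $\tilde O(n)$ oracle calls and $\tilde O(mn+n^4)$ operations such that, with probability at least $1-\eta$:*

1. *any point it returns lies in $Q_\eta$ and within distance $\eta$ of $K$;*
2. *it returns a point if $K\cap Q$ contains a ball of radius $\eta$.*

*Remark.* If the $v_j(x)$ are losses in $m$ equally likely scenarios, then $x\in Q$ is the second-order stochastic dominance constraint of Dentcheva and Ruszczyński (2003), with benchmark losses $\lambda$.

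We fix a large constant $H$, then a large constant $C$, then a small constant $c$, and set

$$
B=\lceil C\log(mn/\eta)\rceil,\qquad \delta=c/B^4,\qquad \omega_0=H^3m2^{-B},\qquad \alpha_0=4^{-B}.
$$

All proofs are in the supplement.

### 2.1 Monitoring the Slack

The algorithm keeps a margin $\omega\le\eta$, which starts at $\omega_0$ and grows by $\omega_0$ with each step taken. Define the *slack*

$$
s(\ell;x)=\omega+\sum_k(\lambda_k-\ell)^+-\sum_j(v_j(x)-\ell)^+ .
$$

It is concave in $x$. We call $x$ *feasible* if $s(\ell;x)\ge0$ for all $\ell$. Since $\sum_j(v_j-\ell)^+=\max_{i\ge0}(\operatorname{top}_i(v)-i\ell)$, this is equivalent to $x\in Q_\omega$. It suffices to check $\ell\in\{\lambda_1,\dots,\lambda_m\}$, because $s(\cdot;x)$ is concave between consecutive weights, nonincreasing below $\lambda_m$ and nondecreasing above $\lambda_1$.

A *cell* is a half-open dyadic subinterval $I$ of $[0,1)$ that has length $r_I\ge2^{-B}$ and contains a weight. The cells form a tree with $O(Bm)$ nodes. With $c_I$ the center of $I$, let

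$$
\kappa_I=\sum_k\min\Big\{1,\frac{r_I^2}{(\lambda_k-c_I)^2}\Big\},\qquad u_I=r_I\kappa_I .
$$

The *core* of $I$ is $[c_I-4r_I,c_I+4r_I]$ and its *ramp* is $[c_I-8r_I,c_I+8r_I]$. Let $h_I(w)$ and $S_I(x)$ be the averages of $(w-\ell)^+$ and $s(\ell;x)$ over $\ell$ in the ramp. Then $h_I'$ rises linearly from $0$ to $1$ across the ramp, and

$$
S_I(x)=\omega+\sum_kh_I(\lambda_k)-\sum_jh_I(v_j(x)).
$$

**Lemma 2.2.** *The following hold with constants independent of $H$.*

*(a) We have $1\le\kappa_I\le m$ and $\sum_{I'\subseteq I}\kappa_{I'}\lesssim B\kappa_I$. If $\hat I$ is the parent of $I$, then $2u_I\le u_{\hat I}\le32u_I$.*

*(b) If $x$ is feasible, then $s(\ell;x)+u_I\asymp S_I(x)+u_I$ for all $\ell\in I$, and*

$$
\#\{j:|v_j(x)-c_I|\le32r_I\}\lesssim (S_I(x)+u_I)/r_I .
$$

Suppose that the current point $z$ has $s(\cdot;z)\ge\omega_0$. The *fresh monitor* of a weight $\lambda_k$ is the largest cell $I\ni\lambda_k$ with $H^3u_I\le s(\lambda_k;z)$. It exists by the choice of $\omega_0$. It is not the root, for which $u_I=m$. Hence Lemma 2.2 gives $S_I(z)\asymp H^3u_I$, and in particular

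$$
2H^2u_I\le S_I(z)\le\tfrac12H^4u_I .\tag{3}
$$

We maintain a set of cells, the *monitors*, which covers the weights and initially consists of the fresh monitors. Between steps we preserve the invariant

$$
s(\cdot;z)\ge\omega_0,\qquad (H^2-3)u_I\le S_I(z)\le(H^4+3)u_I\quad\text{for every monitor }I.\tag{4}
$$

From here on, hidden constants may depend on $H$. A cell is *active* if it is a monitor or an ancestor of one. Applying Lemma 2.2(b) at a weight in that monitor gives

$$
S_I(z)\lesssim u_I\quad\text{for every active }I.\tag{5}
$$

### 2.2 Tracking the Scores

The precision needed for a score near $w$ is set by

$$
\rho(w)=\min\{r_I: I\text{ is active and its core contains }w\}.
$$

The core of the parent of $I$ contains every point within $2r_I$ of the core of $I$. Passing to ancestors therefore gives

$$
|w-w'|\le\tfrac12\rho(w)\ \Longrightarrow\ \tfrac12\rho(w)\le\rho(w')\le2\rho(w),\tag{6}
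$$

$$
\rho(w)\le2\max\{r_I,|w-c_I|\}\quad\text{for every active }I.\tag{7}
$$

The next lemma adapts the vector maintenance of van den Brand et al. (2020).

**Lemma 2.3 (Tracker).** *There is a data structure that holds a point $z$ and $\tilde O(m)$ affine functions $F_i$ with tolerances $\tau_i$, and stores each $F_i(z)$ to within $\tau_i$. Let $d(z')=\sum_i\min\{1,|F_i(z')-F_i(z)|/\tau_i\}$. Its amortized costs in vector operations are:*

- *$\tilde O(1)$ to insert or delete a function;*
- *$\tilde O(1+d(z'))$ to **probe** $z'$, that is, to list all $i$ with $|F_i(z')-F_i(z)|>\tau_i$;*
- *$\tilde O(1+d(z'))$ to **move** $z$ to $z'$, which replaces some stored values, including those just listed, by exact ones.*

*Over $2^B$ adaptively chosen operations it fails with probability at most $2^{-B}$.*

One tracker holds each score $v_j$ with tolerance $\delta\rho_j$ and stored value $w_j$. The numbers $\rho_j$ satisfy

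$$
\tfrac12\rho_j\le\rho(w_j)\le2\rho_j .\tag{8}
$$

Initially, and whenever (8) fails after a step, we *reset* $j$: we reinsert it with $w_j=v_j(z)$ and $\rho_j=\rho(w_j)$.

Linearizing $S_I$ at the stored values gives the affine function

$$
L_I(x)=\omega+\sum_kh_I(\lambda_k)-\sum_j\big[h_I(w_j)+h_I'(w_j)(v_j(x)-w_j)\big]\ \ge\ S_I(x).
$$

It is nonnegative on $Q$. We keep the scores in a balanced search tree ordered by $w_j$, with subtree sums of $1$, $w_j$, $w_j^2$, $v_j(\cdot)$ and $w_jv_j(\cdot)$. Changing one $w_j$ or assembling one $L_I$ then takes $\tilde O(1)$ vector operations. These sums play the role of the summed cluster columns of Larsson et al. (2023). A second tracker holds $L_I$ with tolerance $u_I$ for every monitor. Changes of $\omega$ are added to its values exactly.

To *inspect* a cell $I$ at a point, we evaluate every score with $|w_j-c_I|\le9r_I$ and take the sum of those with $w_j>c_I+9r_I$ from the tree. We will show that this yields the exact slack at every weight in $I$.

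### 2.3 Sampled Cuts

Tracking is cheap only if few scores move quickly. Points of $Q$ satisfy an inequality that limits this speed. If $w$ lies in the core of $I$, then $h_I'(w)\in[\frac14,\frac34]$, and both $h_I(w)$ and $h_I(w)-(w-c_I)$ are at most $\frac92r_I$. Since $h_I(t)\ge(t-c_I)^+$,

$$
h_I(t)-h_I(w)-h_I'(w)(t-w)\ge\tfrac14|t-w|-\tfrac92r_I .
$$

Apply this to each score in a cell that attains $\rho(w_j)$, and use $S_I\ge0$ on $Q$. For every $x\in Q$ we obtain

$$
\sum_j|Y_j(x)|\le G(x),\quad\text{where}\quad Y_j=\frac{v_j-w_j}{\rho(w_j)},\quad G=18m+4\sum_{I\text{ active}}\frac{L_I}{r_I}.\tag{9}
$$

We maintain $G$ explicitly, with $\tilde O(1)$ vector operations per change of a stored value or an active cell.

Linearizing (9) exactly would cost a pass over the data. A sample average is cheap, but heavy tails can make the resulting cut invalid. We therefore use an affine function that is a weighted average of each of several independent samples at once.

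**Lemma 2.4 (Sampled cut).** *Let $\theta$ lie in the unit ball and let $0<\alpha\le1$. There is a procedure that, except with probability $2^{-B}$, does one of the following.*

*(a) In $\tilde O(n^2)$ operations it returns nothing, and*

$$
\sum_j\min\{1,\alpha|Y_j(\theta)|\}\lesssim\alpha m+Bm/n+B^2\alpha\,G(\theta)^+ .
$$

*(b) In $\tilde O(n^3)$ operations it returns an affine function $F$ with $F(\theta)<0$.*

*For each $x\in Q$ in the unit ball that is fixed in advance, the probability of returning an $F$ with $F(x)<0$ is at most $2^{-B}$.*

### 2.4 Hybrid Strategy

We now combine the walk with the cutting plane method. A *cut* at $\theta$ is an affine function that is negative at $\theta$. A trial that returns a cut is *rejected*, and its changes are undone.

**Algorithm 1: trial step toward $\theta$ with step size $\alpha\le1/2$.**

1. Put $z'=z+\alpha(\theta-z)$ and probe the score tracker. Call $j$ *refreshed* if $|v_j(z')-v_j(z)|>\delta\rho_j$. Put $w_j'=v_j(z')$ for these $j$, and $w_j'=w_j$ otherwise. The search tree, $L_I$, $Y_j$ and $G$ now refer to $w'$.
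2. Sample $\tilde O(n)$ active cells with probabilities proportional to $\kappa_I$. If one has $L_I(\theta)<0$, return $L_I$.
3. Run Lemma 2.4, and return its cut if there is one.
4. Estimate $S_I(z')$ by $L_I(z')$ for every monitor. If $h_I'(w_j')\ne h_I'(w_j)$ for some $j$, evaluate $L_I(z')$ directly. For the other monitors, probe the second tracker to obtain it within $2u_I$. Inspect at $z'$ each monitor whose estimate is below $Hu_I$. If this finds $s(\lambda_k;z')<0$, return a linearization of $s(\lambda_k;\cdot)$ at $z'$.
5. *Accept.* Add $\omega_0$ to $\omega$ and to the estimates. *Retire* each monitor whose estimate lies outside $[H^2u_I,H^4u_I]$: inspect it and replace it by the fresh monitors of its weights at $z'$. Set $z=z'$, move both trackers, perform the resets, and reinsert each $L_I$ that has changed.

**Algorithm 2: hybrid method.** Start from $z=z_0$ and run (V) with $\xi=\eta/(2n)$. Answer a query $\theta\notin K$ with the oracle of $K$. For $\theta\in K$, run trials with $\alpha=\alpha_0,2\alpha_0,4\alpha_0,\dots,\frac12,\frac12,\dots$ until one returns a cut, and pass that cut to (V). Return $z$ as soon as the step sizes of all accepted trials sum to at least $\log(2/\eta)$. If (V) stops first, return nothing.

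There are $O(nB)$ queries, each with $O(B)$ doublings, and $O(B)$ accepted trials with $\alpha=\frac12$ in total. The number of trials is therefore $T=O(nB^2)$, and $\omega\le(T+1)\omega_0\le\eta$.

Call a run *good* if the trackers do not fail, Lemma 2.4 always behaves as in (a) or (b), and every trial that passes step 2 satisfies

$$
\sum_{I\text{ active},\ L_I(\theta)<0}\kappa_I\le m/n .\tag{10}
$$

Since $\sum_I\kappa_I\lesssim Bm$, a sample of size $O(nB^2)$ in step 2 makes a run good with probability $1-O(T2^{-B})$.

**Lemma 2.5.** *In a good run, (4) holds before every trial. The functions returned in steps 2 and 4 are negative at $\theta$ and nonnegative on $Q$.*

**Lemma 2.6.** *A good run uses $\tilde O(mn+n^4)$ operations.*

### 2.5 Identifying the Clusters

An accurate dual solution reveals the clusters once the weights have been slightly perturbed. Scale the problem so that $\|y\|=\max_j\|X_{:j}\|=1$. For $0<\gamma<1/2$, replace $\lambda_i$ by

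$$
\lambda_i+\gamma\big(3(p-i+1)+U_i\big),\tag{11}
$$

where the $U_i$ are independent and uniform on $[0,1]$. Put $\nu=\gamma/(8p)$.

**Lemma 2.7.** *Consider the perturbed problem, and let $\|\hat\theta-\theta^*\|\le\nu/p$. Sort $X^\top\hat\theta$ by magnitude, and let $b_i\in\{0,\pm1\}^p$ be the signed indicator of its $i$ largest entries, with sign $+1$ for zeros. Let*

$$
\mathcal I=\{i:|\operatorname{top}_i(|X^\top\hat\theta|)-\Lambda_i|\le\nu\}.
$$

*Then every minimizer of $P$ is a nonnegative combination of $\{b_i:i\in\mathcal I\}$. With probability at least $1-\gamma$, we have $|\mathcal I|\lesssim n\log(p/\gamma)$ for all such $\hat\theta$.*

What remains is a separable problem in $\tilde O(n)$ variables, which (Q) solves.

## 3 DISCUSSION

We have shown that, for $p\ge n^3$, the clusters needed to solve SLOPE can be found for a polylogarithmic multiple of the cost of reading a dense design. In this regime the non-separability of the penalty costs at most logarithmic factors. Theorem 2.1 uses the objective only through a separation oracle for its level sets, so it also applies to the duals of other datafits that meet its hypotheses.

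The result is a complexity bound in exact arithmetic. Its constants and logarithmic factors are large, and we make no claim about practical speed. It also does not exploit sparsity of $X$.

The term $n^4$ comes from (V), for which faster methods exist, and from the $\tilde O(n)$ sampled cuts. Producing those cuts in amortized time $\tilde O(n^2)$ would extend the nearly linear regime to $p\ge n^2$.

### References

- Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2.
- Ben-Ameur, W. and Neto, J. (2007). Acceleration of cutting-plane and column generation algorithms. *Networks* 49.
- Bogdan, M., van den Berg, E., Sabatti, C., Su, W. and Candès, E. (2015). SLOPE: adaptive variable selection via convex optimization. *Ann. Appl. Stat.* 9.
- van den Brand, J., Lee, Y. T., Sidford, A. and Song, Z. (2020). Solving tall dense linear programs in nearly linear time. *STOC*.
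- van den Brand, J., Lee, Y. T., Liu, Y. P., Saranurak, T., Sidford, A., Song, Z. and Wang, D. (2021). Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*.
- Clarkson, K. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42.
- Dentcheva, D. and Ruszczyński, A. (2003). Optimization with stochastic dominance constraints. *SIAM J. Optim.* 14.
- Elvira, C. and Herzet, C. (2021). Safe rules for the identification of zeros in the solutions of the SLOPE problem. arXiv:2110.11784.
- Goemans, M. (2015). Smallest compact formulation for the permutahedron. *Math. Program.* 153.
- Jiang, H., Lee, Y. T., Song, Z. and Wong, S. C. (2020). An improved cutting plane method for convex optimization, convex-concave games and its applications. arXiv:2004.04250.
- Larsson, J., Bogdan, M. and Wallin, J. (2020). The strong screening rule for SLOPE. *NeurIPS*.
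- Larsson, J., Klopfenstein, Q., Massias, M. and Wallin, J. (2023). Coordinate descent for SLOPE. *AISTATS*.
- Larsson, J., Bogdan, M., Grzesiak, K., Massias, M. and Wallin, J. (2025). Efficient solvers for SLOPE in R, Python, Julia, and C++. arXiv:2511.02430.
- Lee, Y. T., Sidford, A. and Wong, S. C. (2015). A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*.
- Liu, Y. P., Peng, R., Tang, C., Weng, A. and Yang, J. (2025). Adaptive matrix sparsification and applications to empirical risk minimization. arXiv:2512.02003.
- Luo, Z., Sun, D., Toh, K.-C. and Xiu, N. (2019). Solving the OSCAR and SLOPE models using a semismooth Newton-based augmented Lagrangian method. *JMLR* 20.
- Vaidya, P. (1996). A new algorithm for minimizing convex functions over convex sets. *Math. Program.* 73.
- Vapnik, V. and Chervonenkis, A. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16.

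# Supplement to *SLOPE in Nearly Linear Time*

## A PROOFS

We drop the index $I$ from $r_I$ and $c_I$ when the cell is clear.

### A.1 Proof of Lemma 2.2

(a) Each weight contributes at most $1$ to $\kappa_I$, and a weight in $I$ contributes exactly $1$. Passing to the parent doubles $r$ and shifts $c$ by $r/2$. This multiplies each $\min\{1,r/|\lambda_k-c|\}$ by a factor in $[1,4]$, which gives the bounds on $u_{\hat I}$.

Now consider the subcells of $I$ of one length $r'$. Any weight contributes $O(1)$ to the sum of their $\kappa_{I'}$. A weight at distance $D>r$ from $c$ contributes at most $(r/r')\cdot4r'^2/D^2\le4r^2/D^2$. The sum is thus $O(\kappa_I)$, and there are at most $B+1$ lengths.

(b) On the window $|\ell-c|\le64r$, replace $\sum_k(\lambda_k-\ell)^+$ by its chord. Only the $O(\kappa_I)$ weights inside the window are affected, each by $O(r)$. This turns $s(\cdot;x)$ into a concave function $f$ with $0\le s\le f\le s+O(u_I)$.

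A nonnegative concave function is at least a quarter of its maximum on the middle half of its interval. Hence $s(\ell;x)+u_I$ and $S_I(x)+u_I$ are both comparable to $\max f+u_I$.

The number of scores in the middle half equals the drop in the slope of $f$ across it. Since $f\ge0$, that drop is at most $2\max f/(32r)$. ∎

### A.2 Proof of Lemma 2.3

Place the functions at the leaves of a fixed balanced binary tree. Give each leaf an independent vector $\zeta_i\sim N(0,I_q/q)$, where $q$ is a large multiple of $B$. Each node stores $\sum_i\zeta_i\nabla F_i^\top/\tau_i$ over its leaves. An insertion or deletion costs $\tilde O(1)$ vector operations.

For a fixed direction $e$, the norm of this matrix applied to $e$ is within a factor $2$ of the Euclidean norm of $(\langle\nabla F_i,e\rangle/\tau_i)_i$ over those leaves, except with probability $e^{-\Omega(q)}$.

Let $R=2B+2$. To list all $i$ with $|\langle\nabla F_i,e\rangle|>\tau_i/R$, descend through the nodes whose estimate exceeds $1/(2R)$ and check the leaves exactly. Each such node has $\sum_i\min\{1,|\langle\nabla F_i,e\rangle|/\tau_i\}\ge1/(4R)$ over its leaves. Nodes of equal depth have disjoint leaves, which gives the cost of a probe.

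At the $t$-th move, compute this list for $e=z_t-z_{t-2^k}$ for every $2^k$ dividing $t$, and store exact values for the listed functions. The time since a function was last stored exactly splits into at most $R$ dyadic windows. It was listed in none of them, so its error is at most $\tau_i$.

A function present throughout a window contributes to the cost of that window at most the sum of its terms in $d$ over the window. A function inserted during the window contributes at most $1$. Each move and each insertion lies in $O(B)$ windows, which gives the amortized costs.

Because the leaves are checked exactly, a correct list does not depend on the $\zeta_i$. Until its first error, the run therefore coincides with a run that receives correct lists, and the queries of that run are independent of the $\zeta_i$. A union bound over those queries and all nodes completes the proof. ∎

### A.3 Proof of Lemma 2.4

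We have $|Y_j|\le2^B$ on the unit ball. For $t=1,2,4,\dots,2^B$, let $A_t=\{j:|Y_j(\theta)|\ge t\}$ and $k_t=|A_t|$. By Chernoff bounds, $\tilde O(n)$ uniformly sampled indices give estimates $\hat k_t$ with $k_t/2\le\hat k_t\le2k_t$ whenever $\max\{k_t,\hat k_t\}\ge m/n$. Let $q$ be a large multiple of $B$. We look for a level with

$$
\hat k_t\ge m/n\qquad\text{and}\qquad t\hat k_t>32q\,G(\theta).\tag{12}
$$

If there is none, every level has $k_t\le2m/n$ or $tk_t\le64qG(\theta)^+$. Then (a) follows from

$$
\sum_j\min\{1,\alpha|Y_j(\theta)|\}\le\alpha m+\sum_t\min\{1,2\alpha t\}k_t .
$$

Otherwise fix such a level. For $j\in A_t$, view $f_j=\operatorname{sign}(Y_j(\theta))Y_j$ as a vector in $\mathbb R^{n+1}$. Draw $q$ independent samples $(f_{a,1},\dots,f_{a,N})$ uniformly from these vectors. We can take $N=\tilde O(n)$ so that each sample estimates the proportion in every halfspace to within $1/(4q)$ (Vapnik and Chervonenkis, 1971). Since $k_t\ge m/(2n)$, rejection sampling costs $\tilde O(n^3)$ operations. The sample sizes can be chosen so that all of this fails with probability at most $2^{-B-2}$. Define

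$$
\mathcal C_a=\Big\{\sum_i\pi_if_{a,i}:\ \sum_i\pi_i=1,\ 0\le\pi_i\le4q/N\Big\}.
$$

**These sets have a common point.** If not, strictly separating $\prod_a\mathcal C_a$ from the diagonal gives affine functions $\varphi_a$ with $\sum_a\varphi_a=0$ and $\varphi_a>0$ on $\mathcal C_a$. Fewer than $N/(4q)$ members of sample $a$ have $\varphi_a\le0$, since their average would otherwise lie in $\mathcal C_a$. So $\varphi_a(f_j)\le0$ for less than a fraction $1/(2q)$ of $A_t$. Some $f_j$ then makes every $\varphi_a$ positive, which is a contradiction.

**The cut.** Write $\bar f_a=\sum_i\pi_{a,i}f_{a,i}$. The quadratic

$$
\sum_a\Big(\sum_i\pi_{a,i}-1\Big)^2+\sum_a\|\bar f_a-\bar f_1\|^2
$$

has minimum zero on the cube $[0,4q/N]^{qN}$ and range $2^{O(B)}$. Using (Q), with failure probability at most $2^{-B-2}$, we reduce it below $1/100$ in $\tilde O(n^3)$ operations. Then $\bar f_1(\theta)\ge3t/4$, and $|\bar f_1-\bar f_a|\le1/4$ on the unit ball. Return

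$$
F=16q\,G/\hat k_t+\tfrac14-\bar f_1 .
$$

By (12), $F(\theta)<t/2+1/4-3t/4\le0$.

Finally, fix $x\in Q$ in the unit ball. By (9) and Markov's inequality, each sample has $N^{-1}\sum_i|f_{a,i}(x)|\le2G(x)/k_t$ with probability at least $1/2$. So some sample does, except with probability $2^{-q}$. In that case $\bar f_1(x)\le8qG(x)/k_t+1/4$, and $F(x)\ge0$. ∎

### A.4 Proof of Lemma 2.5

The invariant holds initially by (3). Consider a trial that starts from (4). For an active cell $I$, let

$$
D_j(x)=h_I(v_j(x))-h_I(w_j')-h_I'(w_j')(v_j(x)-w_j')\ge0,
$$

so that $L_I=S_I+\sum_jD_j$.

**Accuracy.** A refreshed score has $D_j(z')=0$. For any other score, both $v_j(z)$ and $v_j(z')$ lie within $2\delta\rho_j\le4\delta\rho(w_j)$ of $w_j$. Call such a score *near* $I$ if $|w_j-c|\le9r$.

If it is not near, then by (7) these three numbers lie on the same side of the ramp. Hence $D_j(z)=D_j(z')=0$, and inspections are exact.

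If it is near, then $\rho_j\lesssim r$ and $|v_j(z)-c|\le10r$. By (5) and Lemma 2.2(b), only $O(\kappa_I)$ scores are near $I$. Since $h_I''\le1/(16r)$, each of them satisfies

$$
D_j(z),\,D_j(z')\lesssim\delta^2r,\qquad|D_j(z')-D_j(z)|\lesssim\delta\,|v_j(z')-v_j(z)|.\tag{13}
$$

Thus $0\le L_I(z')-S_I(z')\le u_I$, and the estimates in step 4 are within $3u_I$ of $S_I(z')$. The same argument shows that the linearization at $w$ is within $u_I$ of $S_I$ at $z$.

**Cuts.** The claim for step 2 is immediate. A function returned in step 4 is an affine majorant of $s(\lambda_k;\cdot)$, so it is nonnegative on $Q$ and at $z$. It is negative at $z'$, and therefore at $\theta$.

**Accepted points are feasible.** Let $\bar z$ be the last feasible point on the segment from $z$ to $z'$. A weight in an inspected monitor has nonnegative slack at both ends, hence on the whole segment.

Any other monitor has $S_I\ge(H-3)u_I$ at both ends, hence at $\bar z$. Since $H$ is large, Lemma 2.2(b) shows that its weights have strictly positive slack at $\bar z$. If $\bar z\ne z'$, points slightly beyond $\bar z$ would thus be feasible. So $\bar z=z'$.

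Raising $\omega$ restores $s\ge\omega_0$. The retirement rule and (3) restore the rest of (4). ∎

### A.5 Proof of Lemma 2.6

For each trial, define

$$
\mu_j=\min\Big\{1,\frac{|v_j(z')-v_j(z)|}{\rho_j}\Big\},\qquad M=\sum_j\mu_j,\qquad g_I=\frac{S_I(z')-S_I(z)}{r_I},
$$

where $g_I$ is computed before $\omega$ is raised. Sums over $I$ run over the cells that are active in that trial. Steps 1 to 5 show that $M$ and $\sum_Ig_I^+$ total $\tilde O(m)$ over the run. Step 6 charges the work to these quantities.

**Step 1: the change in slack.** From $L_I(z')=(1-\alpha)L_I(z)+\alpha L_I(\theta)$ we get

$$
r\,g_I=\alpha L_I(\theta)-\alpha S_I(z)+\sum_j\big[(1-\alpha)D_j(z)-D_j(z')\big].
$$

Refreshed scores contribute nonnegative terms. Say that $j$ *jumps* $I$ if $w_j$ and $w_j'$ lie on opposite sides of $[c-9r,c+9r]$. By (7), $v_j(z)$ and $w_j'$ then lie on opposite sides of the ramp, so $D_j(z)\ge8r$. The remaining terms are bounded by (5) and (13). This gives

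$$
g_I\ge\frac{\alpha L_I(\theta)}{r_I}+\mathbf 1\{I\text{ is jumped}\}-E_I,\tag{14}
$$

where $E_I$ is a large constant times $\alpha\kappa_I+\delta\sum_{j\text{ near }I}\mu_j$. Each score is near $O(B)$ cells, so

$$
\sum_IE_I\lesssim B(\alpha m+\delta M).\tag{15}
$$

**Step 2: movement forces the slack to grow.** We claim that

$$
\mu_j\lesssim\min\{1,\alpha|Y_j(\theta)|\}+\alpha .
$$

Let $\rho'=\rho(w_j')$ and $e=|v_j(z')-v_j(z)|$. Since $|v_j(z')-w_j'|\le4\delta\rho'$, we have $\alpha|Y_j(\theta)|\ge e/(2\rho')-4\delta\alpha$. This proves the claim if $e\ge\rho'/4$.

If $e<\rho'/4$, it suffices to show $\rho'\asymp\rho_j$. For an unrefreshed score this is (8). For a refreshed one, $|w_j-w_j'|\le2e$, and it follows from (6) and (8).

For an accepted trial, combine the claim with Lemma 2.4(a). By (14), $\alpha G(\theta)^+\lesssim\alpha m+\sum_I(g_I^++E_I)$. With (15), this yields

$$
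M\lesssim B^2\sum_Ig_I^++B^3\alpha m+Bm/n+\delta B^3M.\tag{16}
$$

**Step 3: no step overshoots.** A trial with $\alpha=\alpha_0$ changes each score by at most $\alpha_0$. It therefore has $M\le1$, $\sum_I|g_I|\le1$ and $|S_I(z')-S_I(z)|\le\omega_0$.

Any other trial follows an accepted one, from some point $z^-$ to $z$, and $z'-z=a(z-z^-)$ with $0\le a\le2$. By concavity,

$$
S_I(z')-S_I(z)\le2\big(S_I(z)-S_I(z^-)\big)^+\le2S_I(z).\tag{17}
$$

In both cases $S_I(z')+\omega_0\le4S_I(z)$. So (5) still holds at the moment a cell is deactivated.

**Step 4: the slack cannot keep growing.** Over all accepted trials, let

- $\mathcal M$ be the sum of $M$;
- $\Gamma^+$ be the sum of $\sum_I(g_I^++\omega_0/r_I)$;
- $\Gamma^-$ be the sum of $\sum_Ig_I^-$.

Let $\mathcal A$ be the sum of $\kappa_I$ over all activations of cells, including the initial ones.

During one period of activity of $I$, the terms $g_I+\omega_0/r_I$ telescope to at most $O(\kappa_I)$, by Step 3. Hence

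$$
\Gamma^+\lesssim\mathcal A+\Gamma^-.\tag{18}
$$

If a monitor $I$ retires because its estimate is too large, its weights have slack at least $H^3u_I$ by Lemma 2.2(b). Its replacements are then ancestors, which are already active. If its estimate is too small, its replacements lie inside $I$, and they add $O(B\kappa_I)$ to $\mathcal A$. In this second case, (3) shows that $g_I^-$ summed to at least $\kappa_I$ while $I$ was a monitor. Therefore

$$
\mathcal A\lesssim Bm+B\Gamma^-.\tag{19}
$$

In an accepted trial, $g_I^-\lesssim\kappa_I$ by (5) and feasibility of $z'$. If $L_I(\theta)\ge0$, then $g_I^-\le E_I$ by (14). The accepted step sizes sum to $O(B)$, and $T=O(nB^2)$. So (10) and (15) give

$$
\Gamma^-\lesssim B^2m+\delta B\mathcal M.\tag{20}
$$

Sum (16) and substitute (18)–(20). The result is $\mathcal M\lesssim B^5m+\delta B^4\mathcal M$. Since $\delta B^4$ is a sufficiently small constant,

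$$
\mathcal M,\ \Gamma^+,\ \Gamma^-,\ \mathcal A=\tilde O(m).
$$

By (3), $S_I/r_I$ changes by at least $\kappa_I$ between the creation and the retirement of a monitor. The sum of $\kappa_I$ over all retirements is thus at most $\Gamma^++\Gamma^-$.

**Step 5: resets and rejected trials.** Consider two consecutive resets of $j$, and let $w^0$ be its value at the first. If $\mu_j$ sums to at least $1/4$ over the accepted trials between them, charge the second reset to $\mathcal M$.

Otherwise the score has stayed within $\rho_j/4$ of $w^0$, and $|w_j-w^0|\le\rho_j/2$. By (6), condition (8) would still hold under the active set of the first reset. There are two cases.

- If now $\rho(w_j)\le\rho_j/4$, a cell of length $\rho_j/4$ whose core contains $w_j$ has been activated.
- If now $\rho(w_j)\ge4\rho_j$, the cell that attained $\rho(w^0)=\rho_j$ has been deactivated.

In both cases a cell $I$ changed status while the score was within $7r_I$ of its center. By Lemma 2.2(b), (5) and Step 3, each change of status is charged by $O(\kappa_I)$ scores. There are therefore $O(m+\mathcal M+\mathcal A)=\tilde O(m)$ resets.

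A rejected trial with $\alpha>\alpha_0$ directly follows an accepted one. Its $\alpha$ and $\mu_j$ are at most twice their previous values, except for scores that were just reset. By (17) the same holds for $g_I^+$, except for cells that were just activated, which have $g_I^+\lesssim\kappa_I$. Hence, over *all* trials,

$$
\sum_{\text{trials}}\Big(M+\sum_I(g_I^++E_I)+m/n\Big)=\tilde O(m).\tag{21}
$$

**Step 6: the cost.** We count vector operations, referring to the numbered steps of Algorithm 1. Step 1 costs $\tilde O(1+M)$ and refreshes at most $M/\delta$ scores.

In step 4, each monitor costs $\tilde O(\kappa_I)$ at most, apart from work charged to refreshed scores. By (10), the monitors with $L_I(\theta)<0$ cost $\tilde O(m/n)$ together. The others incur three kinds of cost.

- *Direct evaluation.* A monitor whose $L_I$ changed is either jumped or has its center within $9r_I$ of the old or new value of a refreshed score. The latter happens for $O(B)$ cells per score. A jumped monitor has $g_I^++E_I\ge1$ by (14).
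- *Probing.* A changed $L_I$ contributes at most $1$ to $d(z')$. An unchanged one has $0\le L_I(z)\lesssim u_I$, so by (14) it contributes at most $\alpha|L_I(\theta)-L_I(z)|/u_I\lesssim g_I^++E_I$.
- *Inspection.* This costs $\tilde O(\kappa_I)$, plus $O(B)$ per refreshed score over all cells. By (4), an inspected monitor has $g_I\le-\kappa_I$, so $\kappa_I\le E_I$ by (14).

By (21), these costs total $\tilde O(m+T)$.

In step 5, moving the trackers has the same amortized cost as probing them. A retirement costs $\tilde O(\kappa_I)$, with the same charge to refreshed scores. A reset or a change of status costs $\tilde O(1)$. When a stored score is replaced by its exact value, $L_I$ changes only for the $O(B)$ old monitors that it is near, and new monitors are inserted in any case. Steps 4 and 5 of this proof bound all these totals by $\tilde O(m)$.

It remains to count the other operations. Steps 2 and 3 of Algorithm 1 take $\tilde O(n^2)$ per trial, plus $\tilde O(n^3)$ for each of the $O(nB)$ sampled cuts. The scalar bookkeeping consists of computing $\rho(w_j)$, the coefficients in $G$, the changed monitors, the inspected slacks and the threshold comparisons. With sorting and prefix sums it takes $\tilde O(m)$ per trial, or $\tilde O(mn)$ in all. Adding the cost of (V) gives $\tilde O(mn+n^4)$. ∎

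### A.6 Proof of Theorem 2.1

Run Algorithm 2, and abort if it exceeds the bound of Lemma 2.6. In a good run, a returned point lies in $Q_\omega\subset Q_\eta$ by Lemma 2.5. It is a convex combination of $z_0$ and points of $K$, in which $z_0$ has coefficient $\prod(1-\alpha)\le\eta/2$. Its distance to $K$ is therefore at most $\eta$.

Suppose that $K\cap Q$ contains a ball of radius $\eta$. Fix a regular simplex $\Delta$ inscribed in that ball. It contains a ball of radius $\eta/n$. By Lemmas 2.4 and 2.5, except with probability $O(nT2^{-B})\le\eta$, the run is good and every cut is nonnegative at all vertices of $\Delta$.

Every answer given to (V) then separates its query from $\Delta$, so (V) cannot certify that $\Delta$ is small. If it queries a point of $\Delta$, no cut is returned and the trials continue to be accepted. In either case the algorithm returns a point. ∎

### A.7 Proof of Lemma 2.7

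The perturbed weights satisfy $\lambda_i-\lambda_{i+1}\ge2\gamma$ for all $i\le p$, with $\lambda_{p+1}=0$. Let $\beta$ be a minimizer and $v=X^\top\theta^*$. Write $\beta=\sum_it_i\bar b_i$, where $t_i=|\beta|_{(i)}-|\beta|_{(i+1)}\ge0$ and $\bar b_i$ is the signed indicator of the $i$ largest entries of $\beta$. Entries of rank $p+1$ are taken to be zero. Then

$$
\sum_it_i\Lambda_i=J(\beta)=\langle v,\beta\rangle=\sum_it_i\langle v,\bar b_i\rangle,\qquad\langle v,\bar b_i\rangle\le\operatorname{top}_i(|v|)\le\Lambda_i .
$$

If $t_i>0$, both inequalities are equalities. The constraints of ranks $i-1$ and $i+1$ then give $|v|_{(i)}\ge\lambda_i$ and $|v|_{(i+1)}\le\lambda_{i+1}$. So $\bar b_i$ is the signed indicator of the $i$ largest entries of $v$, and a gap of $2\gamma$ separates them from the rest and from zero. Since $\|X^\top\hat\theta-v\|_\infty\le\nu/p<\gamma$, we get $\bar b_i=b_i$ and $i\in\mathcal I$.

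For the size of $\mathcal I$, fix a point $\theta$. Given $U_1,\dots,U_{i-1}$, the sum $\Lambda_i$ is uniform on an interval of length $\gamma$. It lies within $2\nu$ of $\operatorname{top}_i(|X^\top\theta|)$ with conditional probability at most $1/(2p)$. The probability that this happens for at least $k$ indices is at most $\binom pk(2p)^{-k}\le2^{-k}$.

The functions $\operatorname{top}_i(|X^\top\cdot|)$ are $p$-Lipschitz, and $\|\hat\theta\|\le2$. A union bound over a $(\nu/p)$-net of that ball, which has $(O(p/\nu))^n$ points, completes the proof. ∎

### A.8 Proof of Theorem 1.1

The cases $y=0$ and $X=0$ are trivial. Scale as in Section 2.5, so that $\chi=\max\{1,1/\lambda_1\}$. If $\lambda_1\ge p$, then $y$ lies in (2) and $\beta=0$ is optimal. So assume $\lambda_1<p$.

**Perturbation.** Every minimizer has $\lambda_1\|\beta\|_\infty\le P(0)=1/2$. Apply (11) with $\gamma=\varepsilon/(4p^2\chi)$. This increases $P$ pointwise and increases its minimum by at most $4\gamma p^2\cdot\chi/2=\varepsilon/2$. It therefore suffices to solve the perturbed problem to accuracy $\varepsilon/2$.

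**The dual.** Let $Q$ be the set (2), $d^*=\|y-\theta^*\|\le1$, and $0<\zeta<1/4$. The set $Q$ contains the ball of radius $1/(p\chi)$ about $0$. By convexity it contains the ball of radius $\eta=\zeta/(p\chi)$ about $(1-\zeta)\theta^*$. That ball lies in $K_t=\{\theta:\|y-\theta\|\le t\}$ whenever $t\ge d^*+2\zeta$.

Apply Theorem 2.1 with $z_0=0$ and $K=K_t$, and bisect over $t\in[0,2]$. Its normalization is met by dividing $\theta$ by $3$ and applying $w\mapsto(w+3)/(p+7)$ to all scores and weights. This changes the required accuracy by a factor $O(p)$.

After $O(\log(1/\zeta))$ runs we have $z\in Q_\eta$ with $\|y-z\|\le d^*+4\zeta$. Since $\eta\le\zeta\Lambda_i$ for all $i$, the point $\hat\theta=z/(1+\zeta)$ lies in $Q$. Because $\theta^*$ is the projection of $y$ onto $Q$,

$$
\|\hat\theta-\theta^*\|^2\le\|y-\hat\theta\|^2-(d^*)^2\lesssim\zeta .
$$

Taking $\zeta$ to be a small multiple of $(\nu/p)^2$ meets the hypothesis of Lemma 2.7.

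**The primal.** One product with $X^\top$, one sort and one sequence of partial sums give $\mathcal I$ and the vectors $Xb_i$ in $\tilde O(np)$ operations. For $t_i\ge0$ we have $J(\sum_it_ib_i)=\sum_it_i\Lambda_i$. By Lemma 2.7, the minimum of the perturbed problem equals

$$
\min_{t\in[0,\chi]^{\mathcal I}}\ \frac12\Big\|y-\sum_{i\in\mathcal I}t_iXb_i\Big\|^2+\sum_{i\in\mathcal I}t_i\Lambda_i .
$$

This problem has $\tilde O(n)$ variables, so (Q) solves it to accuracy $\varepsilon/2$ in $\tilde O(n^3)$ operations, with failure probability at most $\varepsilon/4$. Return $\hat\beta=\sum_it_ib_i$. The total failure probability is at most $\gamma+O(\eta\log(1/\zeta))+\varepsilon/4\le\varepsilon$. ∎
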